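# COMPUTING THE VOLUME OF A CONVEX BODY: HOW MANY RANDOM BITS ARE NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a fully polynomial randomized approximation scheme for the volume of a convex body in $\mathbf R^n$ which attains relative error $\epsilon$ using $(\frac12+o(1))\,n\log_2(n/\epsilon)$ random bits. The body is given by a weak membership oracle, and no unproved assumption is used. The constant $\frac12$ is best possible for algorithms making polynomially many oracle calls. As a consequence we determine, to first order, the trade-off between random bits and running time.

## 1 Introduction

Volume computation is the standard example of a problem for which random choices are indispensable. When a convex body is known only through an oracle, no deterministic polynomial time algorithm comes close to its volume (Elekes [10], Bárány and Füredi [3, 4]). A randomized one can achieve any desired relative error (Dyer, Frieze and Kannan [9]). An approximation scheme for volume therefore consumes two resources, oracle calls and random bits.

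Dyer and Frieze [8] considered both. Their scheme makes $O(n^8\epsilon^{-2}\log(n/\epsilon)\log(1/\xi))$ calls, where $\xi$ is the failure probability. They showed that for polynomial accuracy it can be run on $O(n\log^2 n)$ random bits, and that about $n$ bits are necessary. The number of calls has since been reduced many times. Our subject is the second resource. We construct a polynomial time scheme which uses

$$\tfrac12\,n\log_2(n/\epsilon)\,(1+o(1))$$

random bits for fixed $\xi$, and we show that no polynomial time scheme can use fewer. Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $\epsilon\le1$.

The improvement is in randomness only. Our number of oracle calls is a polynomial of large degree, which we have not optimized, and it does not match the bounds of [8] or of later work.

Section 2 describes the model. Section 3 contains the lower bound, which is short and follows known lines. The algorithm and its analysis, which are the main contribution, occupy Section 4. Section 5 treats algorithms that have too few random bits to run in polynomial time.

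## 2 The oracle model

We work in the model of Grötschel, Lovász and Schrijver [13]. A convex body $K\subseteq\mathbf R^n$, $n\ge2$, is presented by a weak membership oracle and a *guarantee*, consisting of concentric balls inside and around $K$. The size $\langle K\rangle$ is $n$ plus the encoding length of the guarantee. The oracle's answer is a fixed function of the query. For $0<\epsilon\le1$, a number is an *$\epsilon$-approximation* if it lies within a factor $1+\epsilon$ of $\mathrm{vol}(K)$. Random bits are fair and independent, and we count the largest number used in any run.

We write $|x|$ for the Euclidean norm, $B$ for its unit ball, $e_i$ for the unit vectors, and $\lg$ for $\log_2$. If $0$ is interior to a convex body $P$, then $\|x\|_P=\inf\{t>0:x\in tP\}$ is its gauge. The letters $c,c'$ stand for positive absolute constants, which may change from line to line. A factor $e^{\pm t}$ is a number in $[e^{-t},e^t]$. A numerical quantity is *polynomial* if it is at most $(n/\epsilon)^c$.

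Three operations can be performed in deterministic polynomial time [13, Chapter 4].

* An affine map can be found after which $B\subseteq K\subseteq(n+1)\sqrt n\,B$.
* The gauge of $K-a$ can be evaluated to any precision by bisection, given a ball about $a$ inside $K$. The same then holds for the intersection of $K$ with an explicit ball, since the gauge of an intersection is the maximum of the gauges.
* A Lipschitz convex function which can be evaluated to any precision can be minimized to any precision over a convex body presented as above, by the ellipsoid method.

## 3 The lower bound

The following bound is essentially that of Bárány and Füredi [4], applied to all runs of a randomized algorithm at once as in [8, Section 6]. We include a proof, based on the observation of Elekes [10], to show the dependence on $\epsilon$.

**Theorem 1** *Suppose an algorithm uses at most $b$ random bits and $Q\ge1$ calls to an exact membership oracle. Suppose that it returns an $\epsilon$-approximation with probability greater than $\frac12$ whenever $\frac1nB\subseteq K\subseteq B$. Then*

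$$2^bQ+2n\ \ge\ \frac{\epsilon}{9}\Big(\frac{n}{8\epsilon}\Big)^{n/2}.$$

*In particular, $b+\lg Q\ge\frac n2\lg(n/\epsilon)-O(n+\log(1/\epsilon))$.*

**Proof** Put $t=8\epsilon/n$. We may assume $t<1$, as otherwise the bound is trivial. Run the algorithm on $B$ with every random string. Let $p_1,\dots,p_m$ consist of the queried points which lie in $B$, together with the points $\pm e_i$. Thus $m\le2^bQ+2n$.

Their convex hull $P$ contains $\frac1nB$, and every run on $P$ is identical to the corresponding run on $B$. Some random string succeeds on both bodies, so $\mathrm{vol}(P)/\mathrm{vol}(B)\ge(1+\epsilon)^{-2}\ge e^{-2\epsilon}$.

If $y\in P$, then $p_i\cdot y\ge|y|^2$ for some $i$, and hence $|y-p_i|^2\le1-|y|^2$. So $P$ is covered by $\sqrt{1-t}\,B$ and $m$ balls of radius $\sqrt t$. It follows that

$$m\,t^{n/2}\ge e^{-2\epsilon}-e^{-4\epsilon}=\epsilon\int_2^4e^{-s\epsilon}\,ds\ge\epsilon(e^{-2}-e^{-4})\ge\epsilon/9.\qquad\square$$

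## 4 Volume approximation with few random bits

Most work after [9] and [8] has concerned oracle calls. Up to logarithmic factors, Lovász and Vempala [21] reached $n^4\epsilon^{-2}$, and Cousins and Vempala [5] reached $n^3\epsilon^{-2}$ for well-rounded bodies. Jia, Laddha, Lee and Vempala [16] reduced the cost of rounding to $n^{3.5}$. Recently Liu, Peng, Stepin and Tang [19] reduced it to $n^3$, which gives $n^3\epsilon^{-2}$ for all bodies.

The closest earlier result on random bits is that of Dyer and Frieze [8, Section 6]. They noted that their walk needs $O(n\log n)$ space and applied Nisan's generator [22]. Substituting the later generator of Nisan and Zuckerman [23] saves a logarithm. We have not seen this substitution in print, but we regard it as known. For $\epsilon\ge n^{-O(1)}$ and fixed $\xi$, the bounds compare as follows.

*Dyer and Frieze [8]*
$$O(n\log^2n)\text{ random bits.}$$

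*The same method, with the generator of [23]*
$$O(n\log n)\text{ random bits.}$$

*This paper (for every $\epsilon\le 1$)*
$$(\tfrac12+o(1))\,n\lg(n/\epsilon)\text{ random bits, which is optimal.}$$

The precise statement is the following.

**Theorem 2** *There is an algorithm which, given a convex body $K\subseteq\mathbf R^n$ as in Section 2, $0<\epsilon\le1$ and $0<\xi<\frac12$, returns an $\epsilon$-approximation to $\mathrm{vol}(K)$ with probability at least $1-\xi$. It runs in time polynomial in $\langle K\rangle$, $1/\epsilon$ and $\log(1/\xi)$, and it uses at most*

$$\frac n2\lg\frac n\epsilon+O\Big(n\lg\lg\frac{2n}{\epsilon}+\log\frac1\epsilon+\log\frac1\xi\Big)$$

*random bits.*

Generators for bounded space spend at least as many bits as the simulated algorithm stores, and a single grid point of the walk in [8] already takes about $2n\lg n$ bits. So we need a much smaller state space, and we must pay for its size only once. There are three steps.

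First, we show that if $G$ is convex and $L$-Lipschitz, with $L\le\frac12$, then the sum of $e^{-G}$ over the integer lattice is within a factor $e^{L^2}$ of its integral, in every dimension. The lattice weights also inherit an isoperimetric inequality. The square in $L^2$ is the source of the constant $\frac12$.

Second, the gauge of a general body has too large a Lipschitz constant for this to suffice. We integrate out a random subspace of dimension $o(n)$, after which the Lipschitz constant is nearly that of a ball. Our lattice is fine along this subspace and has spacing about $\sqrt{\epsilon/n}$ across it.

Third, we lift the weighted walk to one whose steps are permutations. Such a walk can be derandomized at a cost independent of the number of states. Almost all of our random bits are then spent on its starting point.

We describe the algorithm first, and prove the facts it relies on in Sections 4.2–4.5.

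### 4.1 The algorithm

We use the following expanders, which are powers of the Margulis–Gabber–Galil graphs [14, Section 8]. For even $m$ and $0<\eta\le\frac12$ there is a regular multigraph on $\{0,1\}^m$ whose transition matrix is symmetric and has norm at most $\eta$ on the vectors with sum zero. Its degree is a power of two, at most $\eta^{-c}$. A specified neighbour can be computed in time polynomial in $m$ and $\log(1/\eta)$. We call this graph an *$\eta$-expander*. When $m$ is odd we append an unused bit.

**Lemma 1 (Goldreich–Wigderson [12])** *Using $m+1$ random bits, one can list a multiset $\Xi$ of at most $\eta^{-c}$ strings in $\{0,1\}^m$ with the following property. For every map $g$ from $\{0,1\}^m$ into a Euclidean unit ball, the average of $g$ over $\Xi$ differs from its average over $\{0,1\}^m$ by more than $t$ with probability at most $\eta^2/t^2$.*

**Proof** Take the neighbours of a uniform vertex of an $\eta$-expander. The norm bound, applied to each coordinate of $g-\mathbf Eg$, shows that the mean squared error is at most $\eta^2$. □

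We may assume that $1/\epsilon$ is an integer. We may also assume that $B\subseteq K\subseteq RB$, where $R$ is a power of two in $[2n^2,4n^2)$. Put

$$\lambda=\lceil\lg(n/\epsilon)\rceil+\lambda_0,\qquad L=\frac{\sqrt\epsilon}{\lambda},\qquad\delta=\frac{\epsilon}{n\lambda^2},\qquad\rho=\frac{\lambda^4}{\sqrt n},$$

where $\lambda_0$ is a sufficiently large absolute integer constant. Let $h$ be the largest integer power of two with

$$h\le\frac{L}{2n\rho}=\frac1{2\lambda^5}\sqrt{\frac\epsilon n}.\tag{1}$$

There is one *phase* for each $r=1,2,4,\dots,R/2$, so there are at most $2\lambda$ phases. In phase $r$ we set

$$P_j=K\cap(1+j/n)rB\quad(0\le j\le n),\qquad P=P_0,$$

and estimate $\mathrm{vol}(P_n)/\mathrm{vol}(P_0)$. Note that $P_j\subseteq2P$ and $P_j\subseteq(1+1/n)P_{j-1}$.

At the outset we draw three independent random strings, for Steps 1, 2 and 4 below. *The same three strings are used in every phase.* No phase uses the results of another, so failure probabilities can simply be added.

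**Step 1: a position.** Let $\sigma$ be uniform in $\{-1,1\}^n$. We find a rational point $a$ and a rational positive definite matrix $A$, and put

$$C=(P-a)\cap(a-P),\qquad N(x)=\|Ax\|_C.$$

They are to satisfy

$$a+\tfrac34B\subseteq P,\qquad A\succeq\frac{I}{n\lambda},\qquad\mathbf EN(\sigma)\le2,\qquad\mathrm{vol}(P)\le\lambda^{cn}\det A.\tag{2}$$

By Lemma 2 this takes $n+1$ random bits and fails with probability at most $\lambda^{-2}$.

**Step 2: a subspace.** We find a rational subspace $E$, of dimension $k$, such that

$$k\le n/\lambda,\qquad\min_{q\in E}N(x+q)\le\rho|x|\quad(x\in\mathbf R^n).\tag{3}$$

By Lemma 3 this takes $O(n)$ random bits and fails with probability at most $\lambda^{-2}$.

**Step 3: a lattice.** Let $d=n-k$. Compute orthogonal rational vectors $u_1,\dots,u_n$, with lengths in $[\frac12,1]$, of which the last $k$ span $E$. For $i\le d$, find by convex minimization a rational $q_i\in E$ with $N(u_i+q_i)\le2\rho$. Let $T$ be the matrix with columns

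$$t_i=h(u_i+q_i)\quad(i\le d),\qquad t_i=\frac hn\,u_i\quad(i>d).$$

Since $n^k\le2^n$,

$$|\det T|\ge(h/2)^nn^{-k}\ge(h/4)^n.\tag{4}$$

Define

$$f_j(x)=n\|ATx\|_{P_j-a},\qquad Z_j=\sum_{x\in\mathbf Z^n}e^{-f_j(x)}.$$

Lemma 5 will show that

$$Z_j=e^{\pm2L^2}\int_{\mathbf R^n}e^{-f_j}=e^{\pm2L^2}\,\frac{n!}{n^n}\,\frac{\mathrm{vol}(P_j)}{|\det(AT)|}.\tag{5}$$

In particular $\alpha_j=Z_{j-1}/Z_j\ge e^{-1-4L^2}\ge\frac13$.

**Step 4: the ratios.** Fix $j\ge1$. Let $D=O(n\log\lambda+\lambda)$ be an integer, at least $8n$, which is specified in Section 4.5. For $x\in\mathbf Z^n$, a fixed deterministic procedure computes an integer $\ell(x)$ with

$$|\ell(x)-(D-f_j(x)\lg e)|\le1.\tag{6}$$

Let $X=\{x:\ell(x)\ge0\}$, a finite set. Let $\pi$ be the distribution on $X$ proportional to $2^{\ell(x)}$. Weights which are powers of two, obtained by rounding a gauge, are also used in [8], following Applegate and Kannan [1]. We shall see that

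$$\sum_{x\notin X}e^{-f_j(x)}\le\delta Z_j.\tag{7}$$

In Section 4.5 we define a *trial*. It is a deterministic polynomial time computation on a seed of

$$m=\frac n2\lg\frac n\epsilon+O(n\log\lambda+\lambda)\tag{8}$$

bits, where $m$ depends only on $n$ and $\epsilon$. A trial either is *rejected* or returns a point of $X$. For a uniform seed,

$$\Pr(\text{rejected})\le\tfrac12,\qquad\big\|\mathrm{Law}(\text{output}\mid\text{not rejected})-\pi\big\|_1\le\delta.\tag{9}$$

A rejected trial is given two scores equal to zero. A trial returning $x$ is given the scores

$$g(x)=2^{D-\ell(x)-1}e^{-f_j(x)},\qquad g'(x)=2^{D-\ell(x)-1}e^{-f_{j-1}(x)}.$$

By (6) and $f_{j-1}\ge f_j$, we have $\frac14\le g\le1$ and $0\le g'\le g$.

Use the third random string to obtain the multiset $\Xi$ of Lemma 1, with $\eta=\delta^2$. The same $\Xi$ serves for every $j$. Run a trial on each seed in $\Xi$, computing its scores to within $\delta$. Let $\hat\alpha_j$ be the average of the scores $g'$ divided by the average of the scores $g$.

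The output, computed with negligible relative error, is

$$\hat V=\mathrm{vol}(B)\prod_{\text{phases}}\ \prod_{j=1}^n\hat\alpha_j^{-1}.$$

If Step 1 or Step 2 fails, the later steps may be meaningless. We therefore stop any run which exceeds the polynomial time bound for successful runs.

**Proof of Theorem 2**, assuming the assertions above. Condition on the first two strings, and suppose that (2) and (3) hold in every phase. By (7),

$$\frac{\mathbf E_\pi g'}{\mathbf E_\pi g}=\frac{\sum_Xe^{-f_{j-1}}}{\sum_Xe^{-f_j}}=\alpha_j+O(\delta).$$

By (9), the mean scores over all $2^m$ seeds also have ratio $\alpha_j+O(\delta)$, and the denominator is at least $\frac18$.

The algorithm computes at most $4n\lambda$ averages. By Lemma 1, all of them are within $2\delta$ of their means, except with probability at most $4n\lambda\delta^2$. In that case $\hat\alpha_j=\alpha_j(1+O(\delta))$ throughout. The volume ratios telescope from $B$ to $K$, so (5) gives

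$$|\ln(\hat V/\mathrm{vol}(K))|\le2\lambda\,(4L^2+O(n\delta))=O(\epsilon/\lambda)\le\ln(1+\epsilon).$$

The total failure probability is at most $4/\lambda+4n\lambda\delta^2\le\frac1{10}$, and the three strings have total length $m+O(n)$.

To reduce the failure probability to $\xi$, take a random walk of length $O(\log(1/\xi))$, from a uniform vertex, on a $\frac12$-expander whose vertices are the random strings of the whole algorithm. Return the median of the corresponding outputs. By the Chernoff bound for expander walks [11], more than half of them are correct with probability at least $1-\xi$. This costs $O(\log(1/\xi))$ further bits. □

### 4.2 The position and the subspace

We need some classical results. Here $\gamma$ is a standard Gaussian vector in $\mathbf R^n$.

* *The $\ell$-position* (Figiel, Tomczak-Jaegermann and Pisier, combined with Urysohn's inequality; see [24, Chapters 1–3]). For every symmetric convex body $C_0$ there is a positive definite $A_0$ with $\mathbf E\|A_0\gamma\|_{C_0}\le1$ and $\mathrm{vol}(C_0)\le(c\log n)^n\det A_0$.
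* *Comparison and Kahane's inequality* [18, Chapter 4]. For every norm and every $p\ge1$,
$$\mathbf E\|\sigma\|\le2\,\mathbf E\|\gamma\|,\qquad\mathbf E\|\gamma\|\le c\sqrt{\log n}\;\mathbf E\|\sigma\|,\qquad(\mathbf E\|\sigma\|^p)^{1/p}\le c\sqrt p\;\mathbf E\|\sigma\|.$$
* *Sudakov's inequality* [18, Chapter 3]. The dual unit ball of a norm can be covered by $\exp(c(\mathbf E\|\gamma\|)^2/t^2)$ Euclidean balls of radius $t$.

Dadush and Vempala [7] compute the $\ell$-position deterministically, in exponential time, from a convex program involving an average over sign vectors. We solve a similar program on a small sample. Because of strong convexity, the sample has to be accurate at only one point.

**Lemma 2** *If $B\subseteq P\subseteq RB$, then $a$ and $A$ satisfying (2) can be found in polynomial time, with probability at least $1-\lambda^{-2}$, using $n+1$ random bits.*

**Proof** Let $\mathcal D$ be the set of pairs $v=(a,A)$ with $|a|\le R$, $A$ symmetric, and $I/n\preceq A\preceq3RI$. Write $|v|^2=|a|^2+\mathrm{tr}A^2$ and $\theta=1/(10nR^2)$, so that $\theta|v|^2\le1$ on $\mathcal D$. Consider the convex function

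$$\Phi(v)=n\,\mathbf E\|a+A\sigma\|_P-\ln\det A+\theta|v|^2.$$

Its Lipschitz constant on $\mathcal D$ and the diameter of $\mathcal D$ are polynomial. Let $v^*$ be its minimizer on $\mathcal D$.

We first bound $\Phi(v^*)$. Since $\int_P\mathrm{vol}(P\cap(2a-P))\,da=2^{-n}\mathrm{vol}(P)^2$, there is $a_0\in P$ such that $C_0=(P-a_0)\cap(a_0-P)$ has volume at least $2^{-n}\mathrm{vol}(P)$. Take $A_0$ from the $\ell$-position of $C_0$. As $C_0\subseteq RB$, we have $\mathbf E|A_0\gamma|\le R$, and hence $A_0\preceq2RI$.

Put $x=A_0\sigma/\lambda$ and $t=\|x\|_{C_0}$. Kahane's inequality with $p=3\lambda$ gives $\mathbf E(t-1)_+\le\mathbf Et^{3\lambda}\le2^{-3\lambda}$. If $t\le1$, then $a_0+x\in P$. If $t>1$, then $a_0+x=t(a_0+x/t)+(t-1)(-a_0)$ has gauge at most $t+(t-1)R$. Thus

$$\mathbf E\|a_0+x\|_P\le1+(R+1)2^{-3\lambda}\le2.$$

Adding $I/n$ to the matrix $A_0/\lambda$ increases its determinant, and adds at most $1$ to this expectation. Evaluating $\Phi$ at $(a_0,A_0/\lambda+I/n)\in\mathcal D$, we obtain

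$$\Phi(v^*)\le-\ln\mathrm{vol}(P)+cn\ln\lambda.\tag{10}$$

Next we find a point close to $v^*$. By optimality and the sum rule, there are subgradients $g_\sigma$ at $v^*$ of the functions $v\mapsto n\|a+A\sigma\|_P$ such that

$$(\mathbf Eg_\sigma+g_0)\cdot(v-v^*)\ge0\qquad(v\in\mathcal D),$$

where $g_0$ is the gradient at $v^*$ of the last two terms of $\Phi$. Each $g_\sigma$ has length at most $2n^2$.

Take a multiset $\Xi$ of sign vectors from Lemma 1. With probability at least $1-\lambda^{-2}$, the average of $g_\sigma$ over $\Xi$ is within $\zeta=2n^2\lambda\eta$ of $\mathbf Eg_\sigma$. Let $\hat\Phi$ be $\Phi$ with the expectation replaced by the average over $\Xi$. On this event, strong convexity gives

$$\hat\Phi(v)\ge\hat\Phi(v^*)-\zeta|v-v^*|+\theta|v-v^*|^2\qquad(v\in\mathcal D).$$

Compute a rational $v=(a,A)\in\mathcal D$ which minimizes $\hat\Phi$ to within $\zeta$. Then $\theta|v-v^*|^2\le\zeta(1+\mathrm{diam}\,\mathcal D)$. For a suitable polynomial $1/\eta$, it follows that $\Phi(v)\le\Phi(v^*)+1$.

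Let $\phi=\mathbf E\|a+A\sigma\|_P$. By (10),

$$n\phi-\ln\det A\le-\ln\mathrm{vol}(P)+cn\ln\lambda.\tag{11}$$

A vector with independent symmetric coordinates in $[-1,1]$ is a conditional expectation of a uniform sign vector. So the mean of $\|\cdot\|_P$ over $a+A[-1,1]^n$ is at most $\phi$. By Jensen's inequality,

$$2^n\det A\;e^{-n\phi/2}\le\int e^{-n\|x\|_P/2}\,dx=n!\,(2/n)^n\,\mathrm{vol}(P)\le2^n\mathrm{vol}(P).$$

Together with (11), this gives $\phi\le2c\ln\lambda\le\lambda/4$. Also (11) gives $\det A\ge\lambda^{-cn}\mathrm{vol}(P)$.

Finally, replace $(a,A)$ by $(a/\lambda,A/\lambda)$. The second and fourth conditions of (2) hold, and now $\mathbf E\|a+A\sigma\|_P\le\frac14$. Hence $\|a\|_P\le\frac14$, which gives the first condition. For any $x$, put $t=1+2\|a+x\|_P$. Then $a+x/t=(1-1/t)a+(a+x)/t\in P$, so $\|x\|_{P-a}\le t$. Therefore

$$N(\sigma)\le1+2\|a+A\sigma\|_P+2\|a-A\sigma\|_P,$$

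and $\mathbf EN(\sigma)\le2$. □

Assume (2), and let $\Theta$ be the dual unit ball of $N$. For $p\in\Theta$, Khintchine's inequality gives $|p|/\sqrt3\le\mathbf E|p\cdot\sigma|\le2$. Also $C\subseteq RB$. Thus

$$\frac{|x|}{n\lambda R}\le N(x)\le4|x|.\tag{12}$$

In particular, the vectors $q_i$ of Step 3 have polynomial length, and the search for them can be confined to a ball of polynomial radius in $E$.

The next lemma is a crude form of Milman's low $M^*$ estimate [24]. Versions of that estimate with reduced randomness were studied by Artstein-Avidan and Milman [2].

**Lemma 3** *Given (2), a subspace $E$ satisfying (3) can be found in polynomial time, with probability at least $1-\lambda^{-2}$, using $O(n)$ random bits.*

**Proof** By duality, $\min_{q\in E}N(x+q)=\max\{p\cdot x:p\in\Theta\cap E^\perp\}$. So we need $\Theta\cap E^\perp\subseteq\rho B$. If $n\le\lambda^4$, then $\rho\ge4$ and we take $E=\{0\}$.

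Otherwise let $\Gamma$ be a matrix with $k_0=\lfloor n/\lambda\rfloor$ independent rows, each consisting of $n$ four-wise independent uniform signs. This takes $O(k_0\log n)=O(n)$ bits. Let $E$ be its row space.

Put $t=\lambda^2/\sqrt n$. Since $\mathbf EN(\gamma)\le c\sqrt\lambda$, Sudakov's inequality covers $\Theta$ by $\exp(cn/\lambda^3)$ balls of radius $t$. Let $y$ be one of their centres. For each row $\Gamma_i$ we have $\mathbf E(\Gamma_iy)^2=|y|^2$ and $\mathbf E(\Gamma_iy)^4\le3|y|^4$. By the Paley–Zygmund inequality, $(\Gamma_iy)^2\ge|y|^2/4$ with probability at least $3/16$. By the Chernoff bound, at least $k_0/10$ rows have this property, except with probability $e^{-c'k_0}$. Hence, except with probability $\exp(cn/\lambda^3-c'k_0)$,

$$|\Gamma y|^2\ge k_0|y|^2/40\quad\text{for every centre }y.$$

The matrix Chernoff bound [27] concerns a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $n$. If the mean of the sum is $k_0I$, it states that the norm exceeds $s\ge k_0$ with probability at most $n(ek_0/s)^{s/n}$. Applied to $\Gamma^{\mathsf T}\Gamma$, it gives $\|\Gamma\|^2\le n\lambda$, except with probability $n(e/\lambda^2)^\lambda$. Since $\lambda^4<n\le2^\lambda$, the two failure probabilities sum to at most $\lambda^{-2}$.

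Now let $p\in\Theta$ satisfy $\Gamma p=0$, and take a centre $y$ with $|y-p|\le t$. Then

$$k_0|y|^2/40\le|\Gamma(y-p)|^2\le n\lambda t^2.$$

As $k_0\ge n/(2\lambda)$, we get $|y|\le9\lambda t$, and so $|p|\le10\lambda t\le\rho$. □

### 4.3 An isoperimetric inequality on the lattice

Consider a graph with vertex set $V$ and positive summable vertex weights $w$. Give each edge the smaller of the weights of its ends. For $S\subseteq V$, let $\partial S$ be the total weight of the edges leaving $S$, and let $\underline w(S)=\min\{w(S),w(V\setminus S)\}$. We call the weighted graph *$(\kappa,\tau)$-connected* if

$$\underline w(S)\le\kappa\,\partial S+\tau\qquad(S\subseteq V).$$

This is a form of the $\mu$-conductance of Lovász and Simonovits [20]. We always take $\kappa\ge1$. Subsets of an integer lattice carry the nearest-neighbour graph.

We use the Euclidean case of the isoperimetric inequality of Dyer and Frieze [8, Theorem 3]. Suppose a piecewise smooth surface divides a convex body $U$ into two parts, and $\mu$ has a log-concave density. Then the part of smaller measure has measure at most $\frac12\mathrm{diam}(U)$ times the integral of the density over the surface.

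Transferring such an inequality to a grid by way of its cubes is an old method [1, 8, 17]. The difficulty here is that the density may vary by a factor $e^{L\sqrt m}$ within one cube in dimension $m$, so the weight of a lattice point need not be comparable to the mass of its cube. We show that the comparison does hold for *sets* of lattice points, up to their boundary.

**Theorem 3** *Let $G:\mathbf R^m\to\mathbf R$ be convex and $L$-Lipschitz, where $L\le\frac12$, and let $e^{-G}$ be integrable. Give $z\in\mathbf Z^m$ the weight $w(z)=e^{-G(z)}$. Then*

(a) $w(\mathbf Z^m)=e^{\pm L^2}\int e^{-G}$;

(b) *for every $r\ge1$, the weighted lattice is $\big(4r,\ 2\int_{|x|>r}e^{-G}\big)$-connected.*

**Proof** Let $\mu$ have density $e^{-G}$. Let $Q_z$ be the unit cube centred at $z$, and put $Q_S=\bigcup_{z\in S}Q_z$. If $v$ is a subgradient of $G$ at $z$, then $|v|\le L$, and

$$\mu(Q_z)\le w(z)\prod_{i=1}^m\int_{-1/2}^{1/2}e^{-v_is}\,ds\le e^{L^2/24}w(z).\tag{13}$$

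In the same way, the integral of $e^{-G}$ over any facet of $Q_z$ is at most $e^{L/2+L^2/24}w(z)\le2w(z)$. We claim that, for every $S\subseteq\mathbf Z^m$,

$$\mu(Q_S)\ge e^{-L^2}w(S)-\tfrac12\partial S.\tag{14}$$

Let $W_t$ be the continuous time simple random walk on $\mathbf Z^m$ which starts at $0$ and jumps to each neighbour at rate one. Put $G_t(x)=\mathbf EG(x+W_t)$. This function is convex and $L$-Lipschitz, and $G_t\ge G$ by Jensen's inequality. Let $H(t)=\sum_{z\in S}e^{-G_t(z)}$. Then

$$-H'(t)=\sum_{z\in S}\ \sum_{z'\sim z}e^{-G_t(z)}\big(G_t(z')-G_t(z)\big).$$

Each term is at most $Lw(z)$ in absolute value, which justifies differentiation and rearrangement. We group the terms by edges.

An edge from $z\in S$ to $z'\notin S$ contributes at most $Lw(z)\le Le^L\min\{w(z),w(z')\}$. This is at most the weight of the edge.

For an edge inside $S$, name its ends so that $\theta=G_t(z)-G_t(z')\in[0,L]$. Its two terms sum to

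$$e^{-G_t(z)}\,\theta(e^\theta-1)\le2\theta^2e^{-G_t(z)}.$$

Charge this amount to $z$. If $v$ is a subgradient of $G_t$ at $z$, then $G_t(z)-G_t(z\pm e_i)\le\mp v_i$. So the values $\theta^2$ charged to $z$ sum to at most $|v|^2\le L^2$.

We conclude that $H'(t)\ge-2L^2H(t)-\partial S$. Integrating,

$$H(\tfrac12)\ge e^{-L^2}w(S)-\tfrac12\partial S.\tag{15}$$

Now let $\psi$ be a convex function of one variable, and put $\Delta\psi=\psi(1)+\psi(-1)-2\psi(0)\ge0$. Bounding $\psi$ by its chords shows that its mean on $[-\frac12,\frac12]$ is at most $\psi(0)+\Delta\psi/8$. A coordinate $Y$ of $W_{1/2}$ is symmetric, and $\Pr(Y=1)\ge1/(2e)>1/8$. Hence $\mathbf E\psi(Y)\ge\psi(0)+\Delta\psi/8$.

The coordinates of $W_{1/2}$ are independent. Replacing them one at a time, we see that the mean of $G$ on $Q_z$ is at most $G_{1/2}(z)$. By Jensen's inequality, $\mu(Q_z)\ge e^{-G_{1/2}(z)}$. Thus (15) implies (14).

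Part (a) follows from (13), and from (14) with $S=\mathbf Z^m$. For (b), the integral of $e^{-G}$ over the boundary of $Q_S$ is at most $2\,\partial S$, since the bound for a facet applies from both sides. Apply (14) to $S$ and to its complement, and then apply the isoperimetric inequality in the ball of radius $r$. We obtain

$$e^{-L^2}\underline w(S)\le\tfrac12\partial S+2r\,\partial S+\mu(\{|x|>r\}).$$

As $e^{L^2}<1.3$, this proves (b). □

To combine the coarse and fine directions of our lattice we need some routine facts. The third is a simple decomposition argument of a familiar kind.

**Lemma 4** *Let $(V,w)$ be a weighted graph with degrees at most $\Delta$, where $\Delta\ge1$.*

(a) *If it is $(\kappa,\tau)$-connected, and each weight is changed by a factor in $[\frac12,2]$, the result is $(4\kappa,2\tau)$-connected.*

(b) *If it is $(\kappa,\tau)$-connected, the subgraph induced by $X\subseteq V$ is $(\kappa,\ \tau+\kappa\Delta\,w(V\setminus X))$-connected.*

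(c) *Let $V$ be partitioned into fibres $V_z$, indexed by the vertices of a base graph with weights $\bar w(z)=w(V_z)$. Suppose the base is $(\kappa,\tau)$-connected and each fibre $V_z$ is $(\kappa',\tau_z)$-connected. Suppose also that, for adjacent $z,z'$, the edges between $V_z$ and $V_{z'}$ have total weight at least $\frac12\min\{\bar w(z),\bar w(z')\}$. Then $V$ is $(5\Delta\kappa\kappa',\ \tau+3\Delta\kappa\sum_z\tau_z)$-connected.*

**Proof** Part (a) is immediate. For (b), the deleted edges have total weight at most $\Delta\,w(V\setminus X)$.

For (c), given $S$, let $S'$ be the union of the fibres in which $S$ has more than half the weight. Let $e$ be the weight of the symmetric difference of $S$ and $S'$. Summing over fibres gives $e\le\kappa'\partial S+\sum_z\tau_z$. Also $\partial S'\le\partial S+\Delta e$. The hypotheses on the base give $\underline w(S')\le2\kappa\,\partial S'+\tau$. Hence

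$$\underline w(S)\le2\kappa\,\partial S+(2\kappa\Delta+1)e+\tau,$$

and the result follows. □

From now on we fix a phase in which (2) and (3) hold, and write $f=f_j$ and $Z=Z_j$.

**Lemma 5** *Equation (5) holds. Moreover, for every $D\ge1$,*

$$\sum_{x\in\mathbf Z^n:\ e^{-f(x)}\le2^{-D}}e^{-f(x)}\le2^{n+1-D/2}Z,\tag{16}$$

*and $\mathbf Z^n$ with weights $e^{-f}$ is $(\kappa,\kappa2^{-D}Z)$-connected for some $\kappa\le(nD/\epsilon)^c$.*

**Proof** Since $C$ is symmetric and $C\subseteq P_j-a$, we have

$$|f(x+x')-f(x)|\le nN(Tx').\tag{17}$$

Write $x=(z,y)\in\mathbf R^d\times\mathbf R^k$. By (12) and (17), $f(z,\cdot)$ has Lipschitz constant at most $4h\le L$. Define

$$F(z)=-\ln\int_{\mathbf R^k}e^{-f(z,y)}\,dy.$$

(If $k=0$, then $F=f$ and the fibres below are single points.) By Prékopa's theorem, $F$ is convex.

Fix $z'\in\mathbf R^d$. As $y'$ ranges over $\mathbf R^k$, the point $T(z',y')$ ranges over $h\sum_{i\le d}z_i'u_i+E$. By (3) and (1), some $y'$ satisfies $nN(T(z',y'))\le nh\rho|z'|\le L|z'|$. Translating the variable of integration by this $y'$ and using (17), we see that $F$ is $L$-Lipschitz.

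Theorem 3(a), applied in each fibre, gives

$$\bar w(z):=\sum_{y\in\mathbf Z^k}e^{-f(z,y)}=e^{\pm L^2}e^{-F(z)}.\tag{18}$$

A second application, to $F$, gives $Z=e^{\pm2L^2}\int e^{-f}$. The remaining equality in (5) is the identity $\int e^{-\|x\|_U}dx=n!\,\mathrm{vol}(U)$, after a change of variables.

The same argument applies to $f/2$. By homogeneity, $\sum_xe^{-f(x)/2}\le e^{4L^2}2^nZ\le2^{n+1}Z$. Each term in (16) is at most $2^{-D/2}e^{-f(x)/2}$, so (16) follows.

For the last assertion we need a tail estimate. In the basis $u_1,\dots,u_n$, the matrix $T$ is block triangular, with diagonal blocks $hI$ and $(h/n)I$ and with polynomially bounded entries. So $\|T^{-1}\|$ is polynomial. Since $A\succeq I/(n\lambda)$ and $P_j-a\subseteq2RB$, there is a polynomial $\Pi\ge1$ with $f(x)\ge|x|/\Pi$. Put $r=2\Pi(D+n\ln(5n\Pi))$. If $|x|>r$, then

$$f(x)\ge\frac r{2\Pi}+\sum_{i=1}^n\frac{|x_i|}{2n\Pi}.$$

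The integral of $e^{-|s|/(2n\Pi)}$ over $\mathbf R$, and its sum over $\mathbf Z$, are both at most $5n\Pi$. Therefore

$$\int_{|z|>r}e^{-F(z)}\,dz\le2^{-D},\qquad\sum_{z\in\mathbf Z^d}\int_{|y|>r}e^{-f(z,y)}\,dy\le2^{-D}.$$

By Theorem 3(b), the fibres $\{z\}\times\mathbf Z^k$ are $(4r,\tau_z)$-connected, with $\sum_z\tau_z\le2^{1-D}$. By Theorem 3(b), (18) and Lemma 4(a), the base $(\mathbf Z^d,\bar w)$ is $(16r,2^{2-D})$-connected.

For $i\le d$ we have $nN(t_i)\le2nh\rho\le L$, by the choice of $q_i$. So (17) shows that the edges between adjacent fibres $z,z'$ have total weight at least $e^{-L}\bar w(z)\ge\frac12\bar w(z)$. Lemma 4(c) now applies with $\Delta=2n$. Since $Z\ge e^{-f(0)}=1$, the assertion follows. □

### 4.4 Rapid mixing from a short seed

We use the derandomized squaring of Rozenman and Vadhan [25]. Its cost does not depend on the number of states, a feature also exploited by Hoza, Pyne and Vadhan [15]. The analysis we use requires a spectral gap, which our graphs may lack because of the additive term $\tau$. We therefore first delete a small set, by a standard pruning argument. The deletion takes place only in the analysis.

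**Lemma 6** *Suppose a finite graph $\Omega$ with unit weights is $(\kappa,s|\Omega|)$-connected, where $s\le\frac1{20}$. Then there is $Y\subseteq\Omega$, with $|Y|\le2s|\Omega|$, such that the subgraph induced by $\Omega\setminus Y$ is $(2\kappa,0)$-connected.*

**Proof** Let $Y$ be a largest set, possibly empty, with $|Y|\le|\Omega|/2$ and $\partial Y\le|Y|/(2\kappa)$. Then $|Y|\le|Y|/2+s|\Omega|$, so $|Y|\le2s|\Omega|$.

Suppose that a nonempty set $S$ contains at most half of $\Omega\setminus Y$ and has fewer than $|S|/(2\kappa)$ boundary edges in that subgraph. Then $Y'=Y\cup S$ satisfies $\partial Y'\le|Y'|/(2\kappa)$ and $|Y'|\le(\frac12+s)|\Omega|$. By maximality, $|Y'|>|\Omega|/2$. Applying the hypothesis to $Y'$ gives $\frac12-s\le\frac12(\frac12+s)+s$. This forces $s\ge\frac1{10}$, a contradiction. □

**Theorem 4** *Let $\Omega\subseteq\mathbf Z^q$ be finite and, with unit weights, $(\kappa,s|\Omega|)$-connected, where $s\le\frac1{20}$. Let $0<\mu\le\frac14$. There are integers*

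$$b=O(\log(2q\kappa/\mu)),\qquad1\le t\le(2q\kappa)^c\lg(1/\mu),$$

*depending only on $q,\kappa,\mu$, and permutations $U_\omega$ of $\Omega$ for $\omega\in\{0,1\}^b$, with the following properties.*

(a) *Given $\omega$ and $v$, the point $U_\omega(v)$ can be computed with at most $t$ tests of membership in $\Omega$, in time polynomial in $t$, $b$ and the encoding length of $v$.*

(b) *Let $v$ have a distribution $\nu$ on $\Omega$ with $\max\nu\le M/|\Omega|$, and let $\omega$ be uniform and independent of $v$. Then the law of $U_\omega(v)$ is within $\ell_1$-distance $\mu\sqrt M+ctMs$ of uniform.*

**Proof** For each coordinate $i$ and each parity, consider the pairs $\{v,v+e_i\}\subseteq\Omega$ in which $v_i$ has that parity. Exchanging the members of all these pairs, and fixing the other points, defines an involution of $\Omega$. Each edge of $\Omega$ belongs to exactly one of these $2q$ involutions. Add copies of the identity to make $J$ *letters* in all, where $J$ is a power of two in $[4q,8q)$. Each $U_\omega$ will be a word of length $t$ in these letters.

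Take $Y$ from Lemma 6 and let $\Omega'=\Omega\setminus Y$. The letters also act on $\Omega'$, by the same rule with $\Omega'$ in place of $\Omega$. Let $U'_\omega$ be the permutation matrix of a word in this second action. Define the *norm* of a family of words to be the norm of $\mathbf E_\omega U'_\omega$ on the vectors with sum zero.

The average of the letters is a lazy symmetric Markov chain on $\Omega'$ with conductance at least $1/(2\kappa J)$. By the inequality of Sinclair and Jerrum [26], the family of letters has norm at most $1-1/(8\kappa^2J^2)$.

Suppose a family has norm at most $\theta$. Place an $\eta$-expander on its index set. Form a new family, indexed by the directed edges $(\omega,\omega')$, by concatenating the two words. This doubles the length of the words and adds $O(\log(1/\eta))$ bits to the index. The new norm is at most

$$(1-\eta)\theta^2+\eta.\tag{19}$$

To see this, write the transition matrix of the expander as $(1-\eta)H_0+\eta H_1$, where $H_0$ averages over all vertices and $\|H_1\|\le1$. For unit vectors $x,y$ with sum zero, consider the mean over edges of $(U_{\omega'}'^{\,\mathsf T}y)\cdot(U'_\omega x)$. The term from $H_0$ is at most $(1-\eta)\theta^2$. The term from $H_1$ is at most $\eta$, by the Cauchy–Schwarz inequality, because all the vectors involved have length one.

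First apply (19) repeatedly with $\eta=1/100$. While $1-\theta\le0.9$, each round multiplies $1-\theta$ by at least $0.99\times1.1>1$. So after $O(\log(\kappa J))$ rounds we may take $\theta=\frac14$. Then apply (19) with $\eta=\theta^2$, replacing $\theta$ by $2\theta^2$. Each round squares $2\theta$, so after $\lceil\lg\lg(1/\mu)\rceil$ rounds the norm is at most $\mu$. The numbers of bits added in these rounds are bounded by a geometric series with sum $O(\log(1/\mu))$. This gives $b$ and $t$. The word with a given index is found by unwinding the recursion, which proves (a).

For (b), let $\nu'$ be the restriction of $\nu$ to $\Omega'$. Since $\|\nu'\|_2^2\le M/|\Omega|$, the vector $\mathbf E_\omega U'_\omega\nu'$ is within $\ell_1$-distance

$$\sqrt{|\Omega'|}\;\mu\,\|\nu'\|_2\le\mu\sqrt M$$

of $\nu(\Omega')$ times the uniform distribution on $\Omega'$. The latter vector is within $O(Ms)$ of the uniform distribution on $\Omega$.

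It remains to compare the two actions. For fixed $\omega$, every prefix of the word permutes $\Omega$, so every intermediate distribution is bounded by $M/|\Omega|$. Hence the trajectory of $v$ in $\Omega$ meets $Y$ with probability at most $2(t+1)Ms$. A trajectory which avoids $Y$ is the same in both actions. This proves (b). □

### 4.5 The trials

We now define the trials and prove (7), (8) and (9). Let $D\ge8n$. If $x\notin X$, then $e^{-f(x)}\le2^{-D}$ by (6). So (16) gives

$$\sum_{x\notin X}e^{-f(x)}\le2^{n+1-D/2}Z\le Z/2.\tag{20}$$

We remove the weights by replacing each $x\in X$ with a cube of dimension $\ell(x)\le D+1$:

$$\Omega=\{(x,\beta):x\in X,\ \beta\in\{0,1\}^{D+1},\ \beta_i=0\text{ for }i>\ell(x)\}\subseteq\mathbf Z^q,\qquad q=n+D+1.$$

Membership in $\Omega$ can be tested in polynomial time. If $(x,\beta)$ is uniform on $\Omega$, then $x$ has law $\pi$. By (6) and (20),

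$$2^{D-2}Z\le|\Omega|\le2^{D+1}Z.\tag{21}$$

Start from the weighted lattice of Lemma 5, and restrict it to $X$ by Lemma 4(b) and (20). Multiply all weights by $2^D$, and change them to $2^{\ell(x)}$ by Lemma 4(a). Then apply Lemma 4(c) to $\Omega$, with base $X$. The fibres are discrete cubes, which are $(1,0)$-connected by the edge-isoperimetric inequality. Adjacent fibres are joined by exactly $\min\{2^{\ell(x)},2^{\ell(x')}\}$ edges. With (21), we find that

$$\Omega\text{ is }(\kappa,s|\Omega|)\text{-connected},\qquad\kappa=(nD/\epsilon)^c,\quad s=\kappa\,2^{n-D/2}.\tag{22}$$

A trial proceeds as follows.

1. Choose $v$ uniformly from $\{\pm\frac h2,\pm\frac{3h}2,\dots,\pm(1-\frac h2)\}^n$. This takes $n\lg(2/h)$ bits.
2. Find $x\in\mathbf Z^n$ such that the component of $v-Tx$ along each $u_i$ has length at most $h/2$. To do so, fix $x_1,\dots,x_d$ by rounding, and then fix $x_{d+1},\dots,x_n$ by rounding. The second group does not affect the components along $u_1,\dots,u_d$.
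3. Reject if $\ell(x)<D-8n$. Otherwise take $D+1$ random bits, and set those beyond position $\ell(x)$ to zero. This gives a point $(x,\beta)\in\Omega$.
4. Apply the permutation $U_\omega$ of Theorem 4, for a uniform $\omega$ and the value of $\mu$ given below. Return the first $n$ coordinates.

We first bound the probability of rejection. By (1), $|v-Tx|\le h\sqrt n/2\le\frac14$, so $N(v-Tx)\le1$ by (12). As in the proof of Lemma 2, $\mathbf EN(v)\le\mathbf EN(\sigma)\le2$. Thus, with probability at least $\frac12$, we have $N(v)\le4$. In that case $f(x)\le nN(Tx)\le5n$ by (17), and

$$\ell(x)\ge D-5n\lg e-1\ge D-8n.$$

This proves the first part of (9).

Let $\nu$ be the law of $(x,\beta)$, conditional on no rejection. The grid points $v$ leading to a given $x$ are the centres of disjoint cubes of side $h$ inside the ball $Tx+h\sqrt nB$. There are at most $\mathrm{vol}(\sqrt nB)\le5^n$ of them. Hence

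$$\max\nu\le2\cdot5^n(h/2)^n\,2^{8n-D}.$$

By (5), (4), (2) and $P_j\subseteq2P$, we have $Z\le2\cdot2^n\lambda^{cn}(4/h)^n$. Combining these bounds with (21), the powers of $h$ and of $2^D$ cancel, and

$$|\Omega|\max\nu\le M:=\lambda^{c'n}.$$

The constant $c'$ does not depend on $D$.

Take $\mu=\delta/(2M)$, so that $\lg(1/\mu)=O(n\log\lambda+\lambda)$. By (22), the second error term in Theorem 4(b) satisfies

$$ctMs\le(nD/\epsilon)^{c}\,\lambda^{c'n}\,2^{n-D/2},$$

again with constants independent of $D$. We now fix

$$D=D_0\,(n\lceil\lg\lambda\rceil+\lambda),$$

where the integer $D_0$ is a sufficiently large absolute constant. Then this error term is at most $\delta/2$, and also $s\le\frac1{20}$ and $2^{n+1-D/2}\le\delta$. So (20) gives (7), and Theorem 4(b) gives the second part of (9). The quantities $q$, $\kappa$ and $t$ are polynomial, so a trial takes polynomial time.

Finally, (1) gives $2/h\le8\lambda^5\sqrt{n/\epsilon}$. The seed of a trial therefore has length

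$$n\lg\frac2h+(D+1)+O\Big(\log\frac{2q\kappa}{\mu}\Big)=\frac n2\lg\frac n\epsilon+O(n\log\lambda+\lambda).$$

This is (8), and the proof of Theorem 2 is complete.

## 5 Trading random bits for time

Below the threshold of Theorem 2, each missing random bit costs a factor of two in time, and to first order this cannot be avoided.

**Corollary 1** *Let $b_0=\frac n2\lg(n/\epsilon)$, and let $b$ be an integer with $0\le b\le b_0$. Using $b$ random bits, an $\epsilon$-approximation can be found with probability at least $\frac34$ in time*

$$2^{\,b_0-b+o(b_0)}\,\mathrm{poly}(\langle K\rangle).$$

*Every algorithm with this many random bits and this success probability makes at least $2^{\,b_0-b-o(b_0)}$ oracle calls in the worst case. Here $o(b_0)/b_0\to0$ as $n\to\infty$, uniformly in $\epsilon$ and $b$.*

**Proof** The lower bound is Theorem 1. For the upper bound, take the algorithm of Theorem 2 with $\xi=\frac18$. Choose the first $b$ bits of its random string at random, try all values of the remaining bits, and return the median. By Markov's inequality, the probability that at least half of these runs fail is at most $\frac14$. □

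For comparison, at the deterministic end Dadush's algorithm [6] takes time $2^{O(n)}(n/\epsilon)^n=2^{2b_0+o(b_0)}$ for this accuracy.

Two questions remain. The error term in Theorem 2 contains $n\lg\lg(2n/\epsilon)$ where that of Theorem 1 contains $n$, and we do not know which is correct for polynomial time algorithms. We also do not know whether the optimal number of random bits can be combined with the $n^3\epsilon^{-2}$ oracle calls, up to logarithms, of [5, 19].
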